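\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{One Stein Factor Suffices:\\ First-Order Error of Discretized Diffusions without Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $M$ steps of size $\eta$, the Euler discretization of a dissipative diffusion has integration error $O(\frac1{\eta M}+\eta)$ if four derivatives of the solution of a Poisson equation are controlled. We prove that one derivative is enough, provided that the diffusion targets a smooth positive density and the initial law has finite relative entropy. The noise may be state dependent and of any rank. Consequently, $L_1$-Wasserstein decay of the diffusion gives the same rate in Wasserstein distance, with no ellipticity and no logarithmic loss. Counterexamples show that the order in $\eta$ can fall to $1/2$ if either proviso is dropped. The proof uses entropy dissipation to show that each Gaussian increment is almost independent of the iterate it produces. This yields an integration by parts formula in the directions of the discretization error.
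\end{abstract}

\section{Introduction}
Suppose that we wish to solve
\[
\min_{x\in\reals^d} f(x)
\]
for an objective that need not be convex. Erdogdu, Mackey and Shamir \cite{EMS} proposed to choose a density $p$ concentrated near the minimizers, design a diffusion that leaves $p$ invariant, and run its Euler discretization $(X_m)$. Their main result \cite[Thm.~3.1]{EMS} is the integration error bound
\begin{equation}\label{eq:rate}
\Big|\frac1M\sum_{m=1}^M\E f(X_m)-p(f)\Big|=O\Big(\frac1{\eta M}+\eta\Big).
\end{equation}
It assumes four \emph{Stein factors}, that is, bounds on the first four derivatives of the solution $u_f$ of the Poisson equation.

The first Stein factor measures how quickly two copies of the diffusion can be coupled, and it follows directly from Wasserstein decay. The other three cost much more. To obtain them, \cite[Thm.~3.2]{EMS} requires four derivatives of $f$ and a uniformly invertible diffusion coefficient, and the bounds contain additional powers of the coupling constants. With the first factor alone, the standard argument passes through the strong error of the Euler method and gives $\sqrt\eta$ in place of $\eta$.

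For general diffusions this loss is real. The diffusions used in sampling and optimization, however, are built to preserve a given smooth density, and the proof of \eqref{eq:rate} does not use this fact. We show that it replaces the three higher Stein factors. Our results are the following.
\begin{itemize}
\item We prove \eqref{eq:rate} when $f$ and $u_f$ are merely pseudo-Lipschitz, for every smooth dissipative diffusion with a smooth positive invariant density and every initial law of finite relative entropy. Neither ellipticity nor a H\"ormander condition is assumed. The constant is linear in the Stein factor and polynomial in the dimension and the smoothness bounds.
\item An integrable $L_1$-Wasserstein rate, certified by any coupling, then gives $O(\frac1{\eta M}+\eta)$ for the Wasserstein distance from the averaged law to $p$. Under uniform dissipativity, decreasing step sizes give $O(1/M)$ for the last iterate.
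\item We show that neither the hypothesis on the target nor the one on the initial law can be removed. In one example the error is at least of order $\sqrt\eta$ from a deterministic start and at most of order $\eta$ from a Gaussian start.
\item We deduce optimization guarantees for degenerate diffusions. For instance, the heavy-tailed example of \cite{EMS} can be run with one scalar Gaussian variable per step.
\end{itemize}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:int} and~\ref{sec:opt} treat integration and optimization error, and Section~\ref{sec:app} gives applications. The proofs are in the appendices.

\subsection{Related work}\label{sec:related}
First-order bounds for smooth test functions go back to Talay and Tubaro \cite{TT}. The Poisson equation argument of \cite{EMS} comes from Mattingly, Stuart and Tretyakov \cite{MST}, and the passage from Wasserstein decay to Stein factors from Gorham et al.\ \cite{GDVM}. Crisan, Dobson and Ottobre \cite{CDO} prove uniform-in-time weak bounds when higher derivatives of the semigroup decay. For monotone coefficients of superlinear growth, see \cite{PWW,LL}. On finite horizons, the duality method of Cl\'ement, Kohatsu-Higa and Lamberton \cite{CKL} gives order one without ellipticity for $C^3$ test functions.

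The closest result for Lipschitz test functions and state-dependent noise is due to Pag\`es and Panloup \cite[Thm.~2.2(a)]{PP}. Under exponential $L_1$-Wasserstein decay, they bound the distance of the $m$-th iterate of a decreasing-step scheme from $p$ by $O(\eta_m\log(1/\eta_m))$. They assume a bounded, uniformly elliptic diffusion coefficient, and they need no hypothesis on $\log p$. Mean-square analyses under uniform dissipativity give order $1/2$ for the Euler method in the $L_2$-Wasserstein distance \cite{LWME,HFBE}. Better rates are available for other algorithms, which simulate iterated stochastic integrals \cite{LWME} or, in the uniformly elliptic case, the diffusion itself \cite{BJL}. We know of no earlier first-order bound for the Euler method with general degenerate noise that uses only the first Stein factor.

Several ideas in our proof have precedents. Entropy dissipation is a standard tool for the Langevin algorithm \cite{VW}, and Balasubramanian et al.\ \cite{BCESZ} sum it over time to bound an averaged Fisher information. The vector field $s$ of Section~\ref{sec:int} is the drift that the driving Brownian motion acquires under time reversal \cite{Pardoux}. Lemma~\ref{lem:entropy} is related to Baxendale's formula linking relative entropy and volume contraction for stochastic flows \cite{Bax}, and its correction for non-injective maps to Ruelle's folding entropy \cite{Ruelle}. Theorem~\ref{thm:last} combines our estimate with a triangle inequality argument used by Durmus and Eberle \cite{DE}. The main new step is the integration by parts in Lemma~\ref{lem:ibp}.

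\section{Discretized Diffusions: Preliminaries}\label{sec:prelim}
Let $b:\reals^d\to\reals^d$ and $\sigma:\reals^d\to\reals^{d\times l}$, and let $\sigma_1,\dots,\sigma_l$ be the columns of $\sigma$. We consider the diffusion and generator
\[
dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dB_t,\qquad
\A g=\inner{b,\nabla g}+\tfrac12\sum_j\nabla^2g[\sigma_j,\sigma_j],
\]
and write $P_t$ for the semigroup. Given a density $p$, the matrix $a=\sigma\sigma^\top$ and a skew-symmetric matrix field $c$, the choice
\begin{equation}\label{eq:recipe}
b_i=\frac1{2p}\sum_k\partial_k\big(p\,(a_{ik}+c_{ik})\big)
\end{equation}
gives $\A^*p=0$ \cite{MCF,GDVM}. For Lipschitz coefficients this implies that $p$ is invariant \cite[Thm.~4.9.17]{EK}, whatever the rank of $a$. The Euler chain is
\[
X_{m+1}=\Phi_{W_m}(X_m),\qquad \Phi_w(x)=x+\eta\,b(x)+\sqrt\eta\,\sigma(x)w,
\]
where the $W_m$ are independent standard Gaussian vectors in $\reals^l$, independent of $X_0$. We write $Q$ for its kernel and $\mu_m$ for the law of $X_m$. As in \cite{EMS}, we split the optimization error as
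\begin{equation}\label{eq:split}
\min_{1\le m\le M}\E f(X_m)-\min f\le\Big(\frac1M\sum_{m=1}^M\E f(X_m)-p(f)\Big)+\big(p(f)-\min f\big),
\end{equation}
where $p(f)$ is the mean of $f$ under $p$.

\paragraph{Notation.}
We use $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The Jacobian of a vector field $v$ is $v'$. The $L_1$-Wasserstein distance is $\Was_1$, and $H_m=\KL(\mu_m\,\|\,p)$. We put $R(x)=1+|x|$ and, for an integer $n\ge0$, define the pseudo-Lipschitz constant
\[
[g]_n=\sup_{x\ne y}\frac{|g(x)-g(y)|}{(R(x)\vee R(y))^n\,|x-y|}.
\]
Thus $[u_f]_n\le3\zeta_1$, where $\zeta_1$ is the first Stein factor of \cite{EMS}.

\section{Bounds on Integration Error}\label{sec:int}
The main theorem rests on three conditions, which involve a common integer $n\ge0$.

\begin{condition}[Smooth coefficients and target]\label{con:smooth}
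For some $L\ge1$ and $k=1,\dots,4$:
\begin{enumerate}
\item[(a)] $b,\sigma\in C^4$, $\ |b(0)|,|\sigma(0)|\le L$, and $|\nabla^kb|,|\nabla^k\sigma|\le L$;
\item[(b)] the diffusion has an invariant probability density $p=e^{-U}$, with $U\in C^4$ and $|\nabla^kU|\le LR^n$.
\end{enumerate}
\end{condition}
Bounded derivatives of the coefficients up to order four also enter the Stein factors of \cite[Thm.~3.2]{EMS}. For the Gibbs measure $p\propto e^{-\gamma f}$, part (b) is the hypothesis that the same theorem places on $f$.

\begin{condition}[Dissipativity]\label{con:diss}
For some $\alpha\in(0,1]$, $\beta>0$ and all $x$,
\[
2\inner{b(x),x}+|\sigma(x)|^2+(2n+2)\|\sigma(x)\|_\op^2\le-\alpha|x|^2+\beta .
\]
\end{condition}
This condition is used only to bound moments of order $2n+4$. For $n=0$ and $n=1$ these are the orders $4$ and $6$ required in \cite{EMS}. If $\|a\|_\op$ grows at most linearly, the condition follows for every $n$ from the dissipativity assumed there.

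\begin{condition}[One Stein factor]\label{con:stein}
We have $[f]_n<\infty$, and there is a function $u_f$ with $[u_f]_n<\infty$ that solves $\A u_f=f-p(f)$ in the sense that
\[
P_tu_f-u_f=\int_0^t\big(P_\tau f-p(f)\big)\,d\tau\qquad\text{for all }t\ge0 .
\]
\end{condition}
By It\^o's formula, a classical pseudo-Lipschitz solution is a solution in this sense. Neither $f$ nor $u_f$ has to be differentiable.

From now on, $C$ denotes a constant bounded by $(2dlL)^{\nu}$, where $\nu$ depends only on $n$. Its value may change between occurrences.

\begin{theorem}[Integration error from one Stein factor]\label{thm:main}
Let Conditions~\ref{con:smooth}--\ref{con:stein} hold, and suppose that
\[
H_0=\KL(\mu_0\,\|\,p)\qquad\text{and}\qquad\kappa=1+(\beta/\alpha)^{n+2}+\E|X_0|^{2n+4}
\]
are finite. There is $c_n\in(0,\frac14]$, depending only on $n$, such that for all $\eta\le c_n\alpha^2/L^6$ and $M\ge1$,
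\[
\Big|\frac1M\sum_{m=1}^M\E f(X_m)-p(f)\Big|\le C\big([u_f]_n+[f]_n\big)\Big(\frac{\kappa+H_0}{\eta M}+\kappa\eta\Big).
\]
\end{theorem}
Every nondegenerate Gaussian initial law has $H_0<\infty$. If the chain starts from a point at which $a$ is invertible, the theorem applies from the first iterate on, with $H_1=\frac d2\log(1/\eta)+O(1)$. Both terms in the bound are needed already for $b(x)=-x$ and $\sigma=\sqrt2$ on the line. There $f(x)=x$ has error of order $1/(\eta M)$ if $\E X_0\ne0$, and $f(x)=|x|$ has bias of order $\eta$, since the chain has stationary variance $1/(1-\eta/2)$.

The proof is in Appendix~\ref{app:main}, and its idea is as follows. One Euler step misses the diffusion by a centered random vector of size $\eta$, which lies to leading order in the span of the vector fields $v_{ij}=\sigma_j'\sigma_i$. A Lipschitz function can detect this error unless the law of the chain is regular along the $v_{ij}$. To obtain that regularity, define
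\begin{equation}\label{eq:s}
s_j=-\frac{\dv(p\,\sigma_j)}p=\inner{\sigma_j,\nabla U}-\dv\sigma_j,\qquad s=(s_1,\dots,s_l).
\end{equation}
We show that, given $X_{m+1}$, the increment $W_m$ is close to a Gaussian vector with mean $\sqrt\eta\,s(X_{m+1})$ and identity covariance. The relative entropy $D_m$ of this approximation is at most $H_m-H_{m+1}+O(\eta^2)$. We can therefore vary $W_m$ with $X_m$ held fixed, and approximately also with $X_{m+1}$ held fixed. The commutator of these two operations moves $X_{m+1}$ along the $v_{ij}$, even when these fields lie outside the range of $\sigma$. The outcome is a one-step error $O(D_m+\eta^2)$, in which the entropies telescope.

The single Stein factor is supplied by the coupling condition of \cite{EMS,GDVM}.

\begin{condition}[Integrable Wasserstein rate]\label{con:wass}
For all $x,y$ and $t\ge0$ we have $\Was_1(\delta_xP_t,\delta_yP_t)\le\varrho(t)|x-y|$, where $\zeta=\int_0^\infty\varrho(t)\,dt<\infty$.
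\end{condition}

\begin{theorem}[Wasserstein error from Wasserstein decay]\label{thm:wass}
Let Conditions~\ref{con:smooth}, \ref{con:diss} and~\ref{con:wass} hold. Then every Lipschitz $f$ satisfies Condition~\ref{con:stein}, with $[u_f]_0\le\zeta[f]_0$. With $\eta$, $\kappa$ and $H_0$ as in Theorem~\ref{thm:main},
\[
\Was_1\Big(\frac1M\sum_{m=1}^M\mu_m,\ p\Big)\le C(1+\zeta)\Big(\frac{\kappa+H_0}{\eta M}+\kappa\eta\Big).
\]
\end{theorem}

\subsection{Bounds for the last iterate}
Theorem~\ref{thm:wass} assumes nothing about the mixing of the discrete chain. When that chain is known to contract, averaging and random initialization are unnecessary.

\begin{theorem}[Last iterate]\label{thm:last}
Let Conditions~\ref{con:smooth} and~\ref{con:diss} hold, let $\eta\le c_n\alpha^2/L^6$, and put $\kappa_0=1+(\beta/\alpha)^{n+2}$. Suppose that, for some $K\ge1$ and $k\in(0,1]$, we have $\Was_1(\delta_xQ^m,\delta_yQ^m)\le Ke^{-k\eta m}|x-y|$ for all $x,y,m$. Then every initial law with finite mean satisfies
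\begin{equation}\label{eq:last}
\Was_1(\mu_M,p)\le Ke^{-k\eta M}\,\Was_1(\mu_0,p)+CK\kappa_0\,\eta/k .
\end{equation}
The contraction hypothesis holds with $K=1$ if $\eta\le2k/L^2$ and the diffusion is uniformly dissipative:
\begin{equation}\label{eq:unif}
2\inner{b(x)-b(y),x-y}+|\sigma(x)-\sigma(y)|^2\le-4k|x-y|^2\qquad\text{for all }x,y .
\end{equation}
In that case, taking $\lceil2^{i+1}/(k\eta)\rceil$ steps of size $2^{-i}\eta$ for $i=0,1,2,\dots$ gives Wasserstein error $O(1/M)$ after $M$ steps in total.
\end{theorem}
Theorems~\ref{thm:wass} and~\ref{thm:last} are proved in Appendix~\ref{app:wass}.

\subsection{Necessity of the hypotheses}
Theorem~\ref{thm:main} assumes a smooth target and an initial law of finite entropy, which \cite[Thm.~3.1]{EMS} does not. With one Stein factor, neither assumption can be dropped.

\begin{proposition}[Order one half]\label{prop:lower}
In each of the following cases there are a diffusion with invariant law $p$ and a Lipschitz function $f$ satisfying Conditions~\ref{con:smooth}(a), \ref{con:diss} and~\ref{con:stein}, and a constant $c_0>0$, such that for all small $\eta$ and $M=\lceil\eta^{-2}\rceil$,
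\[
\Big|\frac1M\sum_{m=1}^M\E f(X_m)-p(f)\Big|\ge c_0\sqrt\eta .
\]
\begin{enumerate}
\item[(i)] $d=2$, Condition~\ref{con:wass} holds and $\mu_0=p$, but $p$ is carried by a curve.
\item[(ii)] $d=3$ and Condition~\ref{con:smooth}(b) holds, but $X_0=0$.
\end{enumerate}
\end{proposition}
In case (ii), Theorem~\ref{thm:main} gives error $O(\eta)$ for the same diffusion, function and $M$ once $X_0$ is standard Gaussian. The function $u_f$ in that example is not differentiable, so its higher Stein factors are infinite. The examples are constructed in Appendix~\ref{app:lower}.

\section{Bounds on Optimization Error}\label{sec:opt}
We combine Theorem~\ref{thm:main} with the suboptimality bound of Raginsky, Rakhlin and Telgarsky \cite{RRT}; see also \cite[Prop.~4.1]{EMS}.

\begin{corollary}[Optimization error]\label{cor:opt}
In the setting of Theorem~\ref{thm:main}, let $p\propto e^{-\gamma f}$, where $f$ attains its minimum and has an $L_f$-Lipschitz gradient. Then
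\[
\min_{1\le m\le M}\E f(X_m)-\min f\le C\big([u_f]_n+[f]_n\big)\Big(\frac{\kappa+H_0}{\eta M}+\kappa\eta\Big)+\frac d{2\gamma}\log\frac{e\gamma L_f\beta}{\alpha d}.
\]
\end{corollary}
\begin{proof}
We have $\gamma(p(f)-\min f)=-p(\log p)-\log\int e^{-\gamma(f-\min f)}$. By Lemma~\ref{lem:moments}, the second moment of $p$ is at most $\beta/\alpha$. Gaussians maximize entropy at a given second moment, so $-p(\log p)\le\frac d2\log\frac{2\pi e\beta}{\alpha d}$. The quadratic upper bound on $f$ at a minimizer shows that the integral is at least $(2\pi/(\gamma L_f))^{d/2}$. Now use \eqref{eq:split}.
\end{proof}
No bound on $\sigma^{-1}$ appears. If $f$ is Lipschitz, as objectives of at most linear growth typically are, the mixing of the diffusion enters only through $[u_f]_n\le\zeta[f]_0$.

\section{Applications to Non-convex Optimization}\label{sec:app}

\subsection{Sublinear growth with one Brownian motion}\label{sec:one}
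Let $\vartheta(x)=1+\frac12|x|^2$ and $f=\lambda\log\vartheta$. This is the objective of \cite[Sec.~5.1]{EMS}, where it is paired with a diffusion coefficient of full rank. Let $\Omega$ be a skew-symmetric tridiagonal matrix whose entries next to the diagonal are nonzero, and put $A=e_1e_1^\top+\Omega$. For the Gibbs target and the stream coefficient $c=\vartheta\Omega/\gamma$, formula \eqref{eq:recipe} pairs
\[
\sigma(x)=\sqrt{\vartheta(x)/\gamma}\;e_1\qquad\text{with}\qquad b(x)=-\frac{\lambda\gamma-1}{2\gamma}\,Ax .
\]
Here $l=1$, and Condition~\ref{con:smooth} holds with $n=0$ whenever $p$ is normalizable.

If $z$ is a complex unit eigenvector of $A$, its eigenvalue has real part $|z_1|^2$. This is positive, because $z_1=0$ would force $z=0$ by the tridiagonal structure. Hence $SA+A^\top S=I$ has a positive definite solution $S$, and taking traces gives $S_{11}=d/2$. Write $|x|_S^2=\inner{Sx,x}$. Since $\sqrt\vartheta$ is $2^{-1/2}$-Lipschitz,
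\begin{align*}
2\inner{S(b(x)-b(y)),x-y}+|\sigma(x)-\sigma(y)|_S^2&\le-\frac{\lambda\gamma-1-d/2}{2\gamma}\,|x-y|^2,\\
2\inner{Sb(x),x}+3|\sigma(x)|_S^2&=-\frac{\lambda\gamma-1-3d/2}{2\gamma}\,|x|^2+\frac{3d}{2\gamma}.
\end{align*}
For $\lambda\gamma>1+3d/2$, Condition~\ref{con:diss} and \eqref{eq:unif} therefore hold in the coordinates $S^{1/2}x$. So does Condition~\ref{con:wass}, by synchronous coupling. The Euler method commutes with linear changes of coordinates, so all the bounds above apply. In particular, for fixed $d$ and $\gamma$, Wasserstein accuracy $\epsilon$ is reached in $O(1/\epsilon)$ steps.

\subsection{Multimodal objectives}
For multimodal objectives, the distant dissipativity criteria of \cite[Props.~3.4 and 3.5]{EMS} give a rate $\varrho(t)=Ke^{-kt/2}$, with $K$ typically exponential in $\gamma$. Under Conditions~\ref{con:smooth} and~\ref{con:diss}, and for Lipschitz $f$, the bound of Corollary~\ref{cor:opt} is linear in $K/k$. By comparison, the bounds of \cite[Thm.~3.2]{EMS} on the higher Stein factors contain $K^3/k$ when $\|a\|_\op$ grows at most linearly.

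Conditions~\ref{con:smooth}, \ref{con:diss} and~\ref{con:wass} are also preserved under products of independent diffusions. Combining a distantly dissipative diffusion with the one in Section~\ref{sec:one} gives examples that are both multimodal and degenerate.

\section{Conclusion}
For diffusions that preserve a smooth positive density, the first Stein factor alone gives first-order integration error, whatever the rank of the noise. The regularity that earlier proofs demanded of the Poisson equation comes instead from entropy dissipation along the chain. We have not optimized the polynomial dependence of the constants on the dimension. We also do not know whether Condition~\ref{con:wass} suffices for a first-order bound on the last iterate when the discrete chain is not assumed to contract.

\appendix

\section{Proof of Theorem~\ref{thm:main}: Integration error from one Stein factor}\label{app:main}

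\paragraph{Normalization.}
Replacing $(b,\sigma,\eta,\alpha,\beta,u_f)$ by $(b/L^2,\sigma/L,L^2\eta,\alpha/L^2,\beta/L^2,L^2u_f)$ changes neither the chain nor $p$. We may therefore assume
\begin{equation}\label{eq:norm}
|b|,|\sigma|\le R,\qquad|\nabla^kb|,|\nabla^k\sigma|\le1\quad(1\le k\le4),\qquad\eta\le c_n\alpha^2\le\tfrac14 .
\end{equation}
Lemma~\ref{lem:moments} then gives $\E R(X_m)^{2n+4}\le C\kappa$ for all $m$. We write $h=\sqrt\eta$. The fields $v_{ij}=\sigma_j'\sigma_i$ and $s$ satisfy
\[
|\nabla^kv_{ij}|\le CR\quad(0\le k\le2),\qquad|\nabla^ks|\le CR^{n+1}\quad(0\le k\le3).
\]

\paragraph{Conventions.}
Until Section~\ref{app:sum} we fix $m$ and write $X=X_m$, $W=W_m$ and $Y=X_{m+1}=\Phi_W(X)$. We realize $W$ as the endpoint $\omega_1$ of a standard Brownian motion $(\omega_t)_{t\le1}$ independent of $X$. A further independent Brownian motion is denoted by $\tilde\omega$, and its endpoint by $\tilde W$.

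For a random variable $\xi$, the notation $\xi=O(h^iR^j)$ means that $\E[|\xi|^q\mid X]^{1/q}\le Ch^iR(X)^j$ for every fixed $q$. Here $C$ may depend on $q$, but only finitely many values of $q$, determined by $n$, are used. By H\"older's inequality such estimates can be multiplied. All Taylor expansions below are taken along segments whose endpoints are $O(R)$, so polynomial weights on these segments can be replaced by powers of $R(X)$.

\subsection{Entropy dissipation}
We first record what invariance of $p$ says about $s$.

\begin{lemma}\label{lem:fp}
We have
\begin{equation}\label{eq:fp}
\A U-\dv b+\tfrac12\sum_j\tr\big((\sigma_j')^2\big)-\sum_j\inner{\sigma_j,\nabla s_j}+\tfrac12|s|^2=0 .
\end{equation}
In particular, $|s|^2\le CR^{n+2}$.
\end{lemma}
\begin{proof}
The row-wise divergence of $p\,\sigma_j\sigma_j^\top$ is $p\,(v_{jj}-s_j\sigma_j)$. The divergence of this vector field, divided by $p$, is
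\[
s_j^2-\inner{\sigma_j,\nabla s_j}+\dv v_{jj}-\inner{v_{jj},\nabla U}.
\]
Moreover,
\begin{align*}
\dv v_{jj}&=\tr\big((\sigma_j')^2\big)+\inner{\sigma_j,\nabla\dv\sigma_j},\\
\inner{\sigma_j,\nabla s_j}&=\nabla^2U[\sigma_j,\sigma_j]+\inner{v_{jj},\nabla U}-\inner{\sigma_j,\nabla\dv\sigma_j}.
\end{align*}
The previous expression thus equals $s_j^2-2\inner{\sigma_j,\nabla s_j}+\tr((\sigma_j')^2)+\nabla^2U[\sigma_j,\sigma_j]$. Since $-\dv(pb)/p=\inner{b,\nabla U}-\dv b$, the left side of \eqref{eq:fp} is $\A^*p/p$, which vanishes. Every term in \eqref{eq:fp} other than the last is bounded by $CR^{n+2}$.
\end{proof}

Define
\[
D_m=\KL\big(\mathrm{Law}(Y,W)\ \big\|\ \mathrm{Law}(Y,\tilde W+h\,s(Y))\big).
\]

\begin{lemma}[Entropy dissipation]\label{lem:entropy}
If $H_m<\infty$, then $D_m+H_{m+1}\le H_m+C\kappa\eta^2$. Consequently,
\begin{equation}\label{eq:sumD}
\sum_{m=0}^{M-1}D_m\le H_0+C\kappa\eta^2M .
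\end{equation}
\end{lemma}
\begin{proof}
Let $J(x,w)=\Phi_w'(x)=I+\eta b'(x)+h\sum_jw_j\sigma_j'(x)$, and let $\mathcal B$ be the event $\{|W|>1/(4h)\}$. Markov's inequality gives $\PP(\mathcal B)\le C\eta^6$.

\emph{Step 1: the Jacobian.} Fix $x$ and condition on $W/|W|$. Then
\[
\det J(x,W)=\det(I+\eta b'(x))\prod_{i=1}^d(1+z_i|W|),
\]
where the complex numbers $z_i$ do not depend on $|W|$ and satisfy $|z_i|\le1$. The first factor lies in $[(3/4)^d,(5/4)^d]$. The modulus of $1+z_i|W|$ lies between $\big|1-|z_i||W|\big|$ and $1+|W|$. The density of $\log|W|$ is at most a universal multiple of $\sqrt l$, so $\PP\big(\big|1-|z_i||W|\big|\le t\big)\le Ct$ for $t\le\frac12$. It follows that $\det J\ne0$ almost surely, and
\begin{equation}\label{eq:logdet2}
\big\|\log|\det J(x,W)|\big\|_2\le C\qquad\text{for all }x .
\end{equation}
Off $\mathcal B$, the matrix $\Gamma=J-I$ has $\|\Gamma\|_\op\le\frac12$, so $\log\det J$ differs from $\tr(\Gamma-\frac12\Gamma^2+\frac13\Gamma^3)$ by at most $C\|\Gamma\|_\op^4$. On $\mathcal B$ we use \eqref{eq:logdet2} and the Cauchy--Schwarz inequality. Odd moments of $W$ vanish, and therefore
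\begin{equation}\label{eq:logdet}
\E\big[\log|\det J(X,W)|\ \big|\ X\big]=\eta\Big(\dv b-\tfrac12\sum_j\tr\big((\sigma_j')^2\big)\Big)(X)+O(\eta^2).
\end{equation}

\emph{Step 2: restoring injectivity.} We attach a discrete tag $T(x,w)$ to each pair with $\det J\ne0$. If $|w|\le1/(4h)$, then $\Phi_w-\mathrm{id}$ is $\frac12$-Lipschitz, so $\Phi_w$ is injective, and we set $T=0$. Otherwise let $k\ge1$ be the least integer with $2^k\ge\sqrt d\,(1+|w|)\|J^{-1}\|_\op$, and set $T=(k,\lfloor2^kx\rfloor)\in\mathbb N\times\mathbb Z^d$. If $x\ne\bar x$ have the same nonzero tag for a given $w$, then $|x-\bar x|\le\sqrt d\,2^{-k}$ and
\[
|\Phi_w(x)-\Phi_w(\bar x)|\ge\frac{|x-\bar x|}{\|J(x,w)^{-1}\|_\op}-\frac{1+|w|}2|x-\bar x|^2>0 .
\]
Hence $(x,w)\mapsto(\Phi_w(x),w,T(x,w))$ is injective.

Give the tags the weights $\pi(0)=1-\eta^2$ and $\pi(k,z)=\eta^22^{-k}\prod_{i=1}^d\frac13(1+|z_i|)^{-2}$, whose sum is at most one. Since $\|J^{-1}\|_\op\le\|J\|_\op^{d-1}/|\det J|$, on $\mathcal B$ we have
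\[
\log\frac1{\pi(T)}\le2\log\frac1\eta+C\Big(\log(2+|W|)+\log R(X)+\big|\log|\det J|\big|\Big).
\]
By \eqref{eq:logdet2} and the bound on $\PP(\mathcal B)$,
\begin{equation}\label{eq:tag}
\E\log\big(1/\pi(T)\big)\le C\kappa\eta^2 .
\end{equation}

\emph{Step 3: change of variables.} Let $\rho$ be the density of $X$ and $\varphi$ that of $W$. By injectivity, $(Y,W,T)$ has a density with respect to Lebesgue measure times counting measure, whose value at the sample is $\rho(X)\varphi(W)/|\det J|$. In particular $Y$ has a density $\bar\rho$. We compare the law of $(Y,W,T)$ with the measure $\bar\rho(y)\varphi(w-hs(y))\pi(\cdot)$, which has mass at most one. The log-sum inequality, applied to the sum over tags, gives $D_m\le\E\ell$, where
\[
\ell=\log\frac{\rho(X)\,\varphi(W)}{|\det J|\,\bar\rho(Y)\,\varphi(W-hs(Y))\,\pi(T)} .
\]
Rearranging,
\begin{equation}\label{eq:ell}
\ell+\log\frac{\bar\rho}p(Y)=\log\frac\rho p(X)+\log\frac1{\pi(T)}+\Big[U(Y)-U(X)-\log|\det J|-h\inner{s(Y),W}+\frac\eta2|s(Y)|^2\Big].
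\end{equation}
The right side is integrable. Both terms on the left are log-likelihood ratios and have integrable negative parts, so they are integrable too.

We expand $U$, $s$ and $|s|^2$ around $X$, with remainders of order four, three and two respectively. Since odd Gaussian moments vanish,
\begin{align*}
\E[U(Y)-U(X)\mid X]&=\eta\,\A U(X)+O(\eta^2R^{n+4}),\\
h\,\E[\inner{s(Y),W}\mid X]&=\eta\sum_j\inner{\sigma_j,\nabla s_j}(X)+O(\eta^2R^{n+4}),\\
\eta\,\E[|s(Y)|^2\mid X]&=\eta\,|s(X)|^2+O(\eta^2R^{2n+4}).
\end{align*}
By \eqref{eq:logdet} and \eqref{eq:fp}, the terms of order $\eta$ in the bracket of \eqref{eq:ell} cancel. Its expectation is therefore at most $C\kappa\eta^2$. Taking expectations in \eqref{eq:ell} and using \eqref{eq:tag} proves the first claim. The second follows by induction, since $H_M\ge0$.
\end{proof}

\subsection{Decoupling the noise from the new iterate}
Put
\[
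\delta=\sqrt{\kappa D_m}+\kappa\eta .
\]
An \emph{envelope} is a nonnegative function $\Theta$ of the Brownian path with $\|\Theta(\omega)\|_q\le C$ for every fixed $q$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $\Theta$ be an envelope.
\begin{enumerate}
\item[(i)] If $|F(y,\omega)|\le R(y)^{n+2}\Theta(\omega)$, then
\[
\Big|\E F(Y,\omega)-\E\big[F(Y,\tilde\omega)\big(1+h\inner{s(Y),\tilde W}\big)\big]\Big|\le C\delta .
\]
\item[(ii)] If $|F(y,\omega)|\le R(y)^{n+3}\Theta(\omega)$ and $F$ is odd in $\omega$, then $h\,|\E F(Y,\omega)|\le C\delta$.
\item[(iii)] Let $F(y,w)$ be $C^1$ in $w$, with $|F|+|\partial_{w_i}F|\le CR(y)^{n+2}(1+|w|)^{\nu}$ and $\nu$ depending only on $n$. For $\theta\in\reals^l$ with $|\theta|\le1$, put $Y_\theta=\Phi_{W-\theta}(X)$. Then
\[
\Big|\E\big[\partial_{w_i}F(Y_\theta,W)-\big(W^i-hs_i(Y_\theta)\big)F(Y_\theta,W)\big]\Big|\le C\delta .
\]
\end{enumerate}
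\end{lemma}
\begin{proof}
We repeatedly use $R(Y)\le(2+|W|)R(X)$ and $|s|^2\le CR^{n+2}$.

(i) Where $h|s|>1$, both $1$ and $h|s|$ are at most $\eta|s|^2$. This region contributes at most $C\kappa\eta$ to either expectation, so we may assume that $F$ vanishes there.

Let $\mathsf P$ be the law of $(Y,\omega)$, and let $\mathsf Q$ be the law of $(Y,(\tilde\omega_t+t\,hs(Y))_{t\le1})$. Under both laws the Brownian bridge is independent of the pair formed by $Y$ and the endpoint. Hence $\KL(\mathsf P\|\mathsf Q)=D_m$. Relative entropy dominates $\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$, so the Cauchy--Schwarz inequality gives
\[
|\mathsf P(F)-\mathsf Q(F)|\le\sqrt{D_m}\,\big(\mathsf P(F^2)^{1/2}+\mathsf Q(F^2)^{1/2}\big).
\]
The density of $\mathsf Q$ with respect to the law of $(Y,\tilde\omega)$ is $\mathcal E=\exp(h\inner{s(Y),\tilde W}-\frac\eta2|s(Y)|^2)$. Given $Y$ with $h|s(Y)|\le1$, we have $\|\mathcal E\|_2\le2$ and $\|\mathcal E-1-h\inner{s(Y),\tilde W}\|_2\le\eta|s(Y)|^2$. The first bound gives $\mathsf Q(F^2)\le C\kappa$, and clearly $\mathsf P(F^2)\le C\kappa$. The second shows that linearizing $\mathcal E$ costs at most $C\kappa\eta$.

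(ii) Where $hR(y)>1$ we have $h|F|\le\eta R^{n+4}\Theta$. On the complement apply (i) to $hF$. The leading term vanishes because $F$ is odd, and the other term is at most $\eta\,\E[|s(Y)||\tilde W||F(Y,\tilde\omega)|]\le C\kappa\eta$.

(iii) First let $\theta=0$. By (i) and Gaussian integration by parts in $\tilde W$,
\[
\big|\E[\partial_{w_i}F(Y,W)-W^iF(Y,W)]+h\,\E[s_i(Y)F(Y,\tilde W)]\big|\le C\delta .
\]
Next apply (i) to $hs_iF\,\mathbf 1\{h|s|\le1\}$. This replaces $\tilde W$ by $W$ in the last expectation at a cost of $C\delta$, since all leftover terms are bounded by $\eta|s|^2|F|(1+|w|)$. The case $\theta=0$ follows.

The same argument applies if the bound on $F$ has an extra factor $e^{|\inner{\theta,w}|}$, because this factor is an envelope. Apply it to $F_\theta(y,w)=F(y,w+\theta)\,e^{-\inner{\theta,w}-|\theta|^2/2}$. The exponential equals $\varphi(w+\theta)/\varphi(w)$, and $W$ is independent of $X$. The substitution $w\mapsto w-\theta$ therefore turns the resulting inequality into the claim.
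\end{proof}

\subsection{Integration by parts along the error directions}

\begin{lemma}\label{lem:ibp}
Let $G\in C^2(\reals^d)$ satisfy $|\nabla^kG|\le\eta^{-k}R^{n+1}$ for $k=0,1,2$. Then, for all $i,j$,
\[
\eta\,\big|\E\inner{v_{ij}(Y),\nabla G(Y)}\big|\le C\delta .
\]
\end{lemma}
\begin{proof}
Take $\theta=\pm e_j$, so that $Y=Y_\theta\pm h\sigma_j(X)$. We reconstruct $Y$ approximately from $(Y_\theta,W)$. For $(y,w)$, let $z=w-\theta$ and
\[
x_1=y-h\sigma(y)z,\qquad x_2=y-\eta b(y)-h\sigma(x_1)z,\qquad\Psi_\pm(y,w)=y\pm h\sigma_j(x_2).
\]
Differentiation gives
\begin{equation}\label{eq:dpsi}
\partial_{w_i}\Psi_\pm=\pm\,\sigma_j'(x_2)\Big(-\eta\,\sigma_i(x_1)+h^3\sum_kz_k\,\sigma_k'(x_1)\sigma_i(y)\Big).
\end{equation}
Thus $R(\Psi_\pm)\le CR(y)(1+|w|)^2$ and $|\partial_{w_i}\Psi_\pm|\le C\eta R(y)(1+|w|)$. Hence $F=G\circ\Psi_\pm$ satisfies the hypothesis of Lemma~\ref{lem:dec}(iii).

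From now on we evaluate at $(y,w)=(Y_\theta,W)$, where $y=X+\eta b(X)+h\sigma(X)z$. The Lipschitz bounds give, in turn,
\begin{equation}\label{eq:recon}
y-X=O(hR),\quad x_1-X=O(\eta R),\quad x_2-X=O(h^3R),\quad\Psi_\pm-Y=O(\eta^2R).
\end{equation}
The bounds on $G$, $s$ and $\nabla s$ then imply
\begin{align*}
\big(W^i-hs_i(Y_\theta)\big)G(\Psi_\pm)&=\big(W^i-hs_i(Y)\big)G(Y)+O(\eta R^{2n+3}),\\
\partial_{w_i}F&=\inner{\nabla G(Y),\partial_{w_i}\Psi_\pm}+O(\eta R^{n+3}).
\end{align*}
Lemma~\ref{lem:dec}(iii), applied with $\theta=0$ to the function $G(y)$, gives $|\E[(W^i-hs_i(Y))G(Y)]|\le C\delta$. Applying it with $\theta=\pm e_j$ to $F$, we conclude that
\begin{equation}\label{eq:pm}
\big|\E\inner{\nabla G(Y),\partial_{w_i}\Psi_\pm}\big|\le C\delta .
\end{equation}

By \eqref{eq:dpsi} and \eqref{eq:recon},
\[
\partial_{w_i}\Psi_\pm=\pm\Big(-\eta\,v_{ij}(X)+h^3\sum_kW^k(\sigma_j'v_{ik})(X)\Big)-h^3(\sigma_j'v_{ij})(X)+O(\eta^2R^2).
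\]
The term outside the large parentheses is the same for both signs, and it cancels in the difference. Using $X=Y-h\sigma(Y)W+O(\eta R)$ to expand around $Y$, we obtain
\[
\tfrac12\big(\partial_{w_i}\Psi_+-\partial_{w_i}\Psi_-\big)=-\eta\,v_{ij}(Y)+h^3\sum_kW^kA_k(Y)+O(\eta^2R^3),
\]
where $A_k=\sigma_j'v_{ik}+v_{ij}'\sigma_k$ satisfies $|A_k|\le CR^2$.

Pair this identity with $\nabla G(Y)$ and take expectations. The left side is controlled by \eqref{eq:pm}. The remainder contributes $O(\eta R^{n+4})$. The middle term equals $h$ times $\sum_kW^k\eta\inner{\nabla G,A_k}(Y)$. As a function of $(y,w)$, this sum is odd in $w$ and bounded by $CR(y)^{n+3}|w|$, so Lemma~\ref{lem:dec}(ii) controls it. The remaining term is the one in the statement.
\end{proof}

\subsection{The error of one step}

\begin{lemma}\label{lem:step}
Let $g\in C^3(\reals^d)$ satisfy $|\nabla^kg|\le\eta^{1-k}R^n$ for $k=1,2,3$. Then
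\[
|\E P_\eta g(X_m)-\E g(X_{m+1})|\le C\eta\delta\le C(D_m+\kappa\eta^2).
\]
\end{lemma}
\begin{proof}
Let $Z$ be the diffusion started at $X$ and driven by $B_t=h\,\omega_{t/\eta}$. We must bound $\E[g(Z_\eta)-g(Y)]$.

\emph{Step 1: expansion of the local error.} We have
\[
Z_\eta-Y=\int_0^\eta\big(b(Z_t)-b(X)\big)\,dt+\sum_j\int_0^\eta\big(\sigma_j(Z_t)-\sigma_j(X)\big)\,dB^j_t .
\]
For $t\le\eta$, the Burkholder--Davis--Gundy (BDG) inequality gives $Z_t=X+\sigma(X)B_t+O(\eta R)$. The formulas of Taylor and It\^o then yield
\begin{align*}
b(Z_t)-b(X)&=(b'\sigma)(X)B_t+O(\eta R^2),\\
\sigma_j(Z_t)-\sigma_j(X)&=\sum_i\int_0^tv_{ij}(Z_\tau)\,dB^i_\tau+t\,\A\sigma_j(X)+O(h^3R^3),\\
v_{ij}(Z_t)&=v_{ij}(X)+(v_{ij}'\sigma)(X)B_t+O(\eta R^3).
\end{align*}
Put $\Lambda_{ij}=\int_0^1\omega^i_t\,d\omega^j_t$ and $V(y)=\sum_{i,j}\Lambda_{ij}v_{ij}(y)$. The matrix $\Lambda$ is centered and is an even function of $\omega$. Substituting, and using the BDG inequality again,
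\begin{align*}
Z_\eta-Y=\eta V(X)+h^3\Big[&\sum_i(b'\sigma_i)(X)\int_0^1\omega_t^i\,dt+\sum_j\A\sigma_j(X)\int_0^1t\,d\omega_t^j\\
&+\sum_{i,j,k}(v_{ij}'\sigma_k)(X)\int_0^1\!\!\int_0^t\omega_\tau^k\,d\omega_\tau^i\,d\omega_t^j\Big]+O(\eta^2R^3).
\end{align*}
The coefficients in the bracket and their gradients are bounded by $CR^2$, so we may evaluate them at $Y$ without changing the order of the remainder. Also $V(X)=V(Y)-h(V'\sigma)(Y)W+O(\eta R^3)$. Hence
\[
\Delta:=Z_\eta-Y-\eta V(Y)=h^3\,\Xi(Y,\omega)+O(\eta^2R^3),
\]
where $\Xi(y,\omega)$ is odd in $\omega$ and is bounded by $R(y)^2$ times an envelope. We also have $\Delta=O(\eta R)$. Using the first estimate when $hR(X)\le1$ and the second otherwise gives $\Delta=O(h^3R^2)$.

\emph{Step 2: decoupling.} Expand $g(Z_\eta)$ around $Y+\eta V(Y)$. Since $|\nabla^2g|\le\eta^{-1}R^n$,
\[
\eta^{-1}\big(g(Z_\eta)-g(Y)\big)=F_1(Y,\omega)+hF_2(Y,\omega)+O(\eta R^{n+4}),
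\]
where
\[
F_1(y,\omega)=\eta^{-1}\big(g(y+\eta V(y))-g(y)\big),\qquad F_2(y,\omega)=\inner{\nabla g(y+\eta V(y)),\Xi(y,\omega)}.
\]
Up to envelopes, $|F_1|\le R^{n+1}$ and $|F_2|\le R^{n+2}$. The function $F_2$ is odd in $\omega$, so $h|\E F_2(Y,\omega)|\le C\delta$ by Lemma~\ref{lem:dec}(ii). The function $F_1$ is even, so the correction term in Lemma~\ref{lem:dec}(i) vanishes and $|\E F_1(Y,\omega)-\E F_1(Y,\tilde\omega)|\le C\delta$.

\emph{Step 3: integration by parts.} It remains to bound $\E F_1(Y,\tilde\omega)$, in which $\Lambda$ is independent of $Y$. Let $\chi(y)=\chi_0(\eta|y|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Since $1-\chi\le\eta R^2$, the part $(1-\chi)F_1$ contributes at most $C\kappa\eta$. For the other part, Taylor's formula gives
\[
\chi F_1=\chi\inner{\nabla g,V}+\eta\int_0^1(1-\tau)\,\chi\,\nabla^2g(y+\tau\eta V)[V,V]\,d\tau .
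\]
The first term has mean zero because $\Lambda$ is centered.

Fix $\Lambda$ and $\tau$, and put $G(y)=\chi(y)\inner{\nabla g(y+\tau\eta V(y)),V(y)}$. On the support of $\chi$ we have $\eta R\le2$. There the map $y\mapsto y+\tau\eta V(y)$ has first and second derivatives bounded by $C(1+|\Lambda|)$. The chain rule gives
\begin{gather*}
|\nabla^kG|\le C(1+|\Lambda|)^{n+3}\,\eta^{-k}R^{n+1}\qquad(k=0,1,2),\\
\big|\chi\,\nabla^2g(y+\tau\eta V)[V,V]-\inner{V,\nabla G}\big|\le C(1+|\Lambda|)^{n+3}R^{n+3}.
\end{gather*}
By Lemma~\ref{lem:ibp}, the expectation over $Y$ satisfies $\eta\,|\E\inner{V,\nabla G}(Y)|\le C(1+|\Lambda|)^{n+4}\delta$. Integrating over $\tau$ and $\Lambda$ gives $|\E F_1(Y,\tilde\omega)|\le C\delta$. This proves the first inequality of the lemma. The second follows from $2\eta\sqrt{\kappa D_m}\le D_m+\kappa\eta^2$.
\end{proof}

\subsection{Summing the errors}\label{app:sum}
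Let $N=\lfloor1/\eta\rfloor$, so that $\frac12\le N\eta\le1$.

\begin{lemma}\label{lem:block}
If $[g]_n\le1$, $m\ge0$ and $1\le j\le N$, then
\[
|\E g(X_{m+j})-\E P_{j\eta}g(X_m)|\le C\,e_{m,j},\qquad\text{where }e_{m,j}=\kappa\eta+\sum_{i=m}^{m+j-1}D_i .
\]
\end{lemma}
\begin{proof}
Replacing $g$ by the mollification $\tilde g$ of Lemma~\ref{lem:semigroup} costs at most $C\kappa\eta$. With $g_i=P_{(j-1-i)\eta}\tilde g$,
\[
\E\tilde g(X_{m+j})-\E P_{j\eta}\tilde g(X_m)=\sum_{i=0}^{j-1}\big(\E g_i(X_{m+i+1})-\E P_\eta g_i(X_{m+i})\big).
\]
By Lemma~\ref{lem:semigroup}, each $g_i/C$ satisfies the hypothesis of Lemma~\ref{lem:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By homogeneity we may assume $[f]_n+[u_f]_n\le1$. Consider a block of indices $m+1,\dots,m+j$ with $j\le N$. In the following display, $\approx$ means equality up to $Ce_{m,j}$:
\begin{align*}
\eta\sum_{i=1}^j\big(\E f(X_{m+i})-p(f)\big)
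&\approx\eta\sum_{i=1}^j\big(\E P_{i\eta}f(X_m)-p(f)\big)
\approx\int_0^{j\eta}\big(\E P_tf(X_m)-p(f)\big)\,dt\\
&=\E P_{j\eta}u_f(X_m)-\E u_f(X_m)\approx\E u_f(X_{m+j})-\E u_f(X_m).
\end{align*}
The first and last steps use Lemma~\ref{lem:block}, the second uses \eqref{eq:quad}, and the equality is Condition~\ref{con:stein}.

Split $\{1,\dots,M\}$ into at most $1+2\eta M$ such blocks. By \eqref{eq:sumD}, the errors sum to at most $C(\kappa\eta+H_0+\kappa\eta^2M)$. The main terms telescope to $\E u_f(X_M)-\E u_f(X_0)$, which is at most $C\kappa$ in absolute value. Dividing by $\eta M$ completes the proof.
\end{proof}

\section{Proofs of the Wasserstein Bounds}\label{app:wass}

\begin{proof}[Proof of Theorem~\ref{thm:wass}]
Let $f$ be $1$-Lipschitz. Condition~\ref{con:wass} gives $[P_tf]_0\le\varrho(t)$. By invariance, $|P_tf(x)-p(f)|\le\varrho(t)\int|x-y|\,p(y)\,dy$, and the last integral is finite by Lemma~\ref{lem:moments}. Hence $u_f=-\int_0^\infty(P_tf-p(f))\,dt$ is well defined and $\zeta$-Lipschitz. It satisfies Condition~\ref{con:stein} by the semigroup property. Since $[\,\cdot\,]_n\le[\,\cdot\,]_0$, Theorem~\ref{thm:main} applies uniformly in $f$. Kantorovich duality gives the claim.
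\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Start an auxiliary chain from $p$. It has $H_0=0$, and $\kappa\le2\kappa_0$ by Lemma~\ref{lem:moments}. In the original time scale, Lemma~\ref{lem:block} and \eqref{eq:sumD} give
\[
\Was_1(pQ^j,p)\le C\kappa_0\eta\qquad\text{for }0\le j\le N=\lfloor1/(L^2\eta)\rfloor .
\]
The contraction hypothesis extends from point masses to arbitrary laws by duality. Write $M=rN+j$ with $0\le j<N$. Then
\[
\Was_1(pQ^M,p)\le\Was_1(pQ^jQ^{rN},pQ^{rN})+\sum_{i<r}\Was_1(pQ^NQ^{iN},pQ^{iN})\le CK\kappa_0\eta\sum_{i\ge0}e^{-k\eta Ni}.
\]
The last sum is at most $C/k$. Adding $\Was_1(\mu_0Q^M,pQ^M)$ gives \eqref{eq:last}.

Under \eqref{eq:unif} and $\eta\le2k/L^2$,
\[
\E|\Phi_W(x)-\Phi_W(y)|^2\le(1-4k\eta+L^2\eta^2)|x-y|^2\le e^{-2k\eta}|x-y|^2,
\]
which gives the contraction with $K=1$. Let $\epsilon_i$ be the Wasserstein error at the end of stage $i$ of the schedule. By \eqref{eq:last}, $\epsilon_i\le\frac14\epsilon_{i-1}+C\kappa_02^{-i}\eta/k$, so $\epsilon_i=O(2^{-i})$. During stage $i$ the error is at most $\epsilon_{i-1}+C\kappa_02^{-i}\eta/k=O(2^{-i})$, and the number of steps taken so far is $O(2^i)$.
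\end{proof}

\section{Proof of Proposition~\ref{prop:lower}: Order one half}\label{app:lower}
Fix a nonzero $\phi\in C_c^\infty(\reals)$ with $\phi(0)=0$. In this section implicit constants depend only on the example and on the order of the moments.

\paragraph{Case (i).}
Let $dy_t=-y_t\,dt+dB_t$ and $dr_t=-r_t\,dt$, and take as state $x=(y,\phi(y)+r)$. By It\^o's formula, the second coordinate has drift $-y\phi'(y)+\frac12\phi''(y)-r$ and diffusion coefficient $\phi'(y)$. Thus $b(x)+x$ and $\sigma$ are bounded together with all their derivatives, so Conditions~\ref{con:smooth}(a) and~\ref{con:diss} hold for every $n$. The map $(y,r)\mapsto x$ is bi-Lipschitz, so synchronous coupling gives Condition~\ref{con:wass}. Under the invariant law $p$, we have $y\sim\mathcal N(0,\frac12)$ and $r=0$. For $f=|r|$ we have $p(f)=0$ and $u_f=-|r|$.

In the coordinates $(y,r)$, the Euler chain for $x$ reads
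\begin{equation}\label{eq:rec}
y_{m+1}=(1-\eta)y_m+\sqrt\eta\,W_m,\qquad r_{m+1}=(1-\eta)r_m+\xi_m,
\end{equation}
where
\[
\xi_m=\phi(y_m)+\phi'(y_m)(y_{m+1}-y_m)+\tfrac\eta2\phi''(y_m)-\phi(y_{m+1}).
\]
Let $r_0=0$, and let either $y_0\sim\mathcal N(0,\frac12)$ or $y_0=0$. Then $y_m$ is centered Gaussian with variance at most $1$, and at least $\frac14$ once $m\ge1/\eta$. Taylor's formula gives, in every $L_q$ and uniformly in $m$,
\[
\xi_m=\tfrac\eta2\phi''(y_m)(1-W_m^2)+O(\eta^{3/2}),\qquad\E[\xi_m\mid y_m]=O(\eta^2).
\]
In $r_m=\sum_{i<m}(1-\eta)^{m-1-i}\xi_i$, the conditional means contribute $O(\eta)$. What remains is a sum of martingale differences. By Burkholder's inequality it is $O(\sqrt\eta)$ in every $L_q$. Since $\phi''\not\equiv0$, its variance is at least a constant times $\eta$ when $m\ge2/\eta$ and $\eta$ is small. H\"older's inequality $\|r_m\|_2^3\le\|r_m\|_1\|r_m\|_4^2$ now gives, for some $c_1>0$,
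\begin{equation}\label{eq:rm}
\sup_m\|r_m\|_q=O(\sqrt\eta),\qquad\E|r_m|\ge c_1\sqrt\eta\quad\text{for }m\ge2/\eta .
\end{equation}
This proves (i).

\paragraph{Case (ii).}
Keep $y$, and replace $r$ by an independent planar diffusion $(r,z)$ defined as follows. Let $p_2=e^{-r^2-z^2}$. Choose a smooth function $\theta$ that vanishes on the unit disc and equals $1$ outside a compact set. Choose $\psi\in C_c^\infty(\reals^2)$ with $\psi=rz\,p_2$ on the unit disc. Let $(r,z)$ have diffusion coefficient $\theta I$ and drift
\[
b_2=\frac{\nabla(\theta^2p_2)}{2p_2}+\frac{(-\partial_z\psi,\ \partial_r\psi)}{p_2}.
\]
This is of the form \eqref{eq:recipe}, so the density proportional to $p_2$ is invariant. The state is $x=(y,\phi(y)+r,z)$. Again $b(x)+x$ and $\sigma$ are bounded with all their derivatives. Up to a constant, $U(x)=x_1^2+(x_2-\phi(x_1))^2+x_3^2$. Hence Conditions~\ref{con:smooth} and~\ref{con:diss} hold with $n=1$.

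On the unit disc, $(r,z)$ has no noise and $b_2=(-r(1-2z^2),\,z(1-2r^2))$. Let $\chi$ be smooth, supported in the open unit disc, and equal to $1$ on the disc of radius $\frac34$. Put
\[
u_f=|r|\,\chi(r,z),\qquad f=|r|\,\big(\inner{b_2,\nabla\chi}-(1-2z^2)\chi\big).
\]
Both are bounded Lipschitz functions of $x$. Apply It\^o's formula to $\sqrt{r^2+\epsilon^2}\,\chi$ and let $\epsilon\to0$. This gives $P_tu_f-u_f=\int_0^tP_\tau f\,d\tau$. Integrating against $p$ shows that $p(f)=0$, so Condition~\ref{con:stein} holds.

Start the Euler chain at $0$. Until $|r_m|$ first exceeds $\frac12$, we have $z_m=0$, the pair $(y_m,r_m)$ follows \eqref{eq:rec}, and $f(X_m)=-|r_m|$. By \eqref{eq:rm} with $q=8$ and a union bound, the probability of exceeding $\frac12$ within $M=\lceil\eta^{-2}\rceil$ steps is $O(\eta^2)$. Therefore $\frac1M\sum_{m=1}^M\E f(X_m)\le-\frac12c_1\sqrt\eta$ for small $\eta$. \qed

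\section{Auxiliary Lemmas}
Both lemmas are stated under the normalization \eqref{eq:norm}, and both use standard arguments.

\begin{lemma}[Moments]\label{lem:moments}
Let $q=2n+4$ and let Condition~\ref{con:diss} hold. Then $p(|x|^q)\le(\beta/\alpha)^{q/2}$. If $c_n$ is small enough, then $\sup_m\E R(X_m)^q\le C\kappa$.
\end{lemma}
\begin{proof}
Condition~\ref{con:diss} and Young's inequality give
\[
\A|x|^q\le\tfrac q2|x|^{q-2}(-\alpha|x|^2+\beta)\le-\alpha|x|^q+\alpha(\beta/\alpha)^{q/2}.
\]
Hence
\begin{equation}\label{eq:mom}
\E|Z_t|^q\le e^{-\alpha t}\,\E|Z_0|^q+(1-e^{-\alpha t})(\beta/\alpha)^{q/2}.
\end{equation}
By invariance and Jensen's inequality, $p(|x|^q\wedge K)\le p\big((P_t|\cdot|^q)\wedge K\big)$ for every $K>0$. Letting $t\to\infty$ and then $K\to\infty$ proves the first claim.

For the second, start $Z$ at $X_m$ and drive it by the same Brownian motion as the chain. The usual strong error estimate \cite{KP} gives $\|X_{m+j}-Z_{j\eta}\|_q\le C_q\sqrt\eta\,\|R(X_m)\|_q$ for $j\le N=\lfloor1/\eta\rfloor$. It follows from the BDG and Gronwall inequalities, so under \eqref{eq:norm} the constant $C_q$ depends only on $q$.

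Let $\Gamma=1+\|X_0\|_q+2\sqrt{\beta/\alpha}$, and suppose that $\|X_m\|_q\le\Gamma$. By \eqref{eq:mom}, $\|Z_{j\eta}\|_q\le\Gamma$ for all $j$, and $\|Z_{N\eta}\|_q\le(1-c'\alpha)\Gamma$ for some $c'\in(0,1)$ depending only on $q$. Choose $c_n$ with $2C_q\sqrt{c_n}\le c'$. Then $\|X_{m+N}\|_q\le\Gamma$, and $\|X_{m+j}\|_q\le2\Gamma$ for $j\le N$. Induction over blocks finishes the proof.
\end{proof}

\begin{lemma}[Mollification and quadrature]\label{lem:semigroup}
Let $[g]_n\le1$ and $\tilde g(x)=\E g(x+\eta\xi)$, where $\xi$ is standard Gaussian in $\reals^d$. For $0\le t\le1$ and $k=1,2,3$,
\[
|P_tg-P_t\tilde g|\le C\eta R^n,\qquad|\nabla^kP_t\tilde g|\le C\eta^{1-k}R^n .
\]
Moreover, if $j\eta\le1$, then
\begin{equation}\label{eq:quad}
\Big|\eta\sum_{i=1}^jP_{i\eta}g-\int_0^{j\eta}P_tg\,dt\Big|\le C\eta R^{n+1}.
\end{equation}
\end{lemma}
\begin{proof}
At $t=0$ the first bound is immediate. The second follows by placing one derivative on $g$ and the others on the Gaussian kernel. Since the coefficients have four bounded derivatives, the flow $x\mapsto Z_t^x$ is $C^3$ \cite{Kunita}. For $t\le1$ and every $q$, the BDG and Gronwall inequalities bound the $L_q$ norms of $R(Z_t^x)/R(x)$, and of the first three derivatives of the flow in unit directions, by constants depending only on $q$. The chain rule and H\"older's inequality extend both bounds to $t\le1$. They also justify the backward equation $\partial_tP_t\tilde g=\A P_t\tilde g$.

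For \eqref{eq:quad}, fix $x$ and $t\in(0,1]$. For $\tau\le t$ put $\Gamma_\tau=\nabla P_{t-\tau}\tilde g(Z^x_\tau)$ and $S_\tau=(\nabla^2P_{t-\tau}\tilde g)(Z^x_\tau)\,\sigma(Z^x_\tau)$, with columns $S^j_\tau$. Differentiating the backward equation and applying It\^o's formula gives
\[
d\Gamma_\tau=-\Big(b'^\top\Gamma_\tau+\sum_j\sigma_j'^\top S_\tau^j\Big)d\tau+S_\tau\,dB_\tau .
\]
The drift has norm at most $|\Gamma_\tau|+|S_\tau|$. It\^o's formula for $|\Gamma_\tau|^2$ therefore yields
\[
\E\int_0^t|S_\tau|^2\,d\tau\le\E|\Gamma_t|^2+\E\int_0^t\big(4|\Gamma_\tau|^2+\tfrac12|S_\tau|^2\big)\,d\tau .
\]
Hence $\E\int_0^t|S_\tau|^2\,d\tau\le CR(x)^{2n}$. For every $\tau<t$,
\[
\partial_tP_t\tilde g(x)=P_\tau\A P_{t-\tau}\tilde g(x)=\E\big[\inner{b(Z^x_\tau),\Gamma_\tau}+\tfrac12\inner{\sigma(Z^x_\tau),S_\tau}\big].
\]
Averaging over $\tau\in[0,t]$ and using the Cauchy--Schwarz inequality gives $|\partial_tP_t\tilde g|\le Ct^{-1/2}R^{n+1}$. The error of the Riemann sum for $\tilde g$ is at most $\eta\int_0^1|\partial_tP_t\tilde g|\,dt\le C\eta R^{n+1}$. Passing from $\tilde g$ to $g$ adds at most $C\eta R^n$.
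\end{proof}

\end{document}
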